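# The Exact Clipping Threshold of Error-Feedback Private SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

DiceSGD (Zhang, Bu, Wu and Hong, 2024) adds clipped error feedback to differentially private SGD. Its purpose is to remove the clipping bias with thresholds that do not depend on the problem. We show that this is impossible for DiceSGD, and we determine the threshold that it needs. Suppose that per-sample gradients have norm at most $R$ and are clipped at $C_1<R$, and that the feedback is clipped at $C_2$. The critical value of $C_2$ is

$$C_\star=(R-C_1)(R+3C_1)\sqrt{\frac{C_1}{8(R+C_1)^3}},$$

which is about $\sqrt{C_1R/8}$ for large $R/C_1$. Above $C_\star$, DiceSGD converges at rate $O(1/\sqrt T)$ on every smooth non-convex problem. Below $C_\star$, it fails on a one-dimensional problem, for every batch size. This disproves the published convergence theorem. A threshold of order $\sqrt{C_1R}$ is necessary even when every loss is convex. Finally, a small leak in the error accumulator lowers the required threshold to $C_1(R-C_1)/(R+C_1)<C_1$, which is optimal among all feedback rules.

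## 1 Introduction

**Background.** Differentially private SGD with gradient clipping (DPSGD-GC; Abadi et al., 2016) limits the influence of each record by clipping its gradient. Clipping changes the mean update and can leave a bias that further training does not remove (Chen et al., 2020; Koloskova et al., 2023). DiceSGD stores the discarded parts of the gradients in a hidden accumulator and adds a clipped copy of the accumulator to each update. The feedback threshold $C_2$ bounds the influence of this hidden state on each step, so one would like it to be small.

**Challenges.** Existing work gives three answers to how small $C_2$ can be. Zhang et al. (2024) observe that an unbiased fixed point exists if $C_2\ge C_1$, and their experiments favor $C_2=C_1$. Their convergence theorem asks for $C_2\ge3C_1+\sigma/B$, where $\sigma$ measures the gradient noise and $B$ is the batch size. Li et al. (2024) prove convergence assuming that the accumulator has bounded second moments, which they check empirically for $C_2\ge C_1$.

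The difficulty is that a saturated accumulator behaves like inertia. The mean clipped gradient can point against the true gradient, and it then supplies energy to the resulting motion. A fixed-point calculation cannot tell whether the feedback dissipates this energy.

**Our Contributions.** We compute the worst-case energy balance exactly.

- We prove an $O(1/\sqrt T)$ rate for every $C_2>C_\star$, in every dimension, with no assumption on the accumulator (Theorem 3.2).
- For every $C_2<C_\star$, we construct a problem on which DiceSGD fails (Theorem 3.3). The published sufficient condition is therefore false, and the bounded-accumulator assumption can fail when $C_2\ge C_1$. Equal thresholds are safe for $R/C_1<7.878\ldots$ and unsafe beyond this value.
- We construct convex losses in the plane on which the iterates are unbounded whenever $C_1\le C_2\le\sqrt{C_1R}/80$ (Theorem 3.5).
- We show that a leaky accumulator works with $C_2=C_1$ for every $R$, and that it attains the smallest threshold possible for any feedback rule (Theorem 3.6 and Proposition 2.4).

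These results concern optimization and hold at any fixed level of injected noise. We neither use nor prove a privacy guarantee.

## 2 Preliminaries

### 2.1 Notations and assumptions

**Problem formulation.** The objective is $f(x)=\frac1N\sum_{i=1}^Nf(x;\xi_i)$ on $\mathbb R^d$. Let $\operatorname{clip}(\cdot,C)$ be the projection onto the Euclidean ball of radius $C$, and write

$$g_i(x)=\nabla f(x;\xi_i),\qquad p(x)=\nabla f(x),\qquad h(x)=\frac1N\sum_i\operatorname{clip}(g_i(x),C_1).$$

We write $\mathbb E_t$ for expectation given the first $t$ iterations.

**Assumption 2.1 (Smoothness and Lower Bound).** The gradient of $f$ is $L$-Lipschitz, and $\Delta=f(x^0)-\inf f$ is finite.

**Assumption 2.2 (Bounded Gradients).** We have $\|g_i(x)\|\le R$ for all $i$ and $x$.

Zhang et al. assume $\|p\|\le G$ and $\frac1N\sum_i\|g_i-p\|^2\le\sigma^2/N$. These conditions imply Assumption 2.2 with $R=G+\sigma$. We let $\nu^2$ be any uniform bound on the variance $\frac1N\sum_i\|g_i-p\|^2$.

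Throughout, $0<C_1<R$, and

$$\mu=\frac{2C_1}{R+C_1},\qquad \beta=\frac{C_1(R-C_1)}{R+C_1},\qquad C_\star=\frac{(1+\mu)\beta}{2\sqrt\mu}.\tag{1}$$

Thus $0<\mu<1$, $\beta=(1-\mu)C_1=\mu R-C_1$, and $\beta<C_\star<R$.

### 2.2 DiceSGD algorithm

Each iteration draws a fresh uniform minibatch of size $B$, with or without replacement. The full batch is allowed. Let $\hat g^t$ and $\hat h^t$ be the minibatch averages of $g_i(x^t)$ and $\operatorname{clip}(g_i(x^t),C_1)$. Starting from $e^0=0$, DiceSGD computes

$$
\begin{aligned}
u^t&=\operatorname{clip}(e^t,C_2),\\
x^{t+1}&=x^t-\eta(\hat h^t+u^t+w^t),\\
e^{t+1}&=e^t+\hat g^t-\hat h^t-u^t,
\end{aligned}\tag{2}
$$

with independent noise $w^t\sim\mathcal N(0,\sigma_1^2I)$. If $C_2\ge R$, induction gives $\|e^t\|\le R-C_1$, and the feedback is never clipped. We therefore assume $C_2\le R$.

Theorem 3.6 of Zhang et al. asserts that, if $C_2\ge3C_1+\sigma/B$ and $\eta$ is a specified multiple of $T^{-1/2}$, then a weighted average of $\|\nabla f(x^t)\|^2$ over $t<T$ is $O(T^{-1/2})$. The weights are proportional to

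$$A_t=1-\prod_{j=t+1}^{T-1}\Bigl(1-\min\{1,C_2/\|e^j\|\}\Bigr).\tag{3}$$

In our lower bounds, *with high probability* means with probability tending to one as $\eta\to0$. The limit is uniform over the batch size, over replicating the dataset any number of times, and over $0\le\sigma_1\le\bar\sigma$ for any fixed $\bar\sigma$. The losses and the initial point do not depend on $\eta$ or $T$.

**Fixed-point analysis.** The constants in (1) come from the best uniform approximation of clipping by a multiple of the identity.

**Lemma 2.3.** The vector $b(x)=\mu p(x)-h(x)$ satisfies $\|b(x)\|\le\beta$.

In particular, $\|h\|\le\beta$ at every stationary point, so feedback of size $\beta$ can cancel the bias there. Smaller feedback cannot succeed, however it is computed. The following variant of the usual clipping-bias examples shows this.

**Proposition 2.4.** Let $0\le C_2<\beta$. There are smooth convex losses on $\mathbb R$ satisfying Assumptions 2.1 and 2.2, a point $x^0$, and $c>0$ with the following property. For every causal choice of $|u^t|\le C_2$ in the second line of (2), with high probability $f'(x^t)=c$ for all $t$.

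Both statements are proved in Appendix B.

### 2.3 Error feedback and clipping

Error feedback for contractive compressors is analyzed through the virtual iterate $x-\eta e$ (Stich et al., 2018; Karimireddy et al., 2019). U-Clip (Elesedy and Hutter, 2023) carries clipping errors forward, but it has no separate per-sample clipped term, and its analysis takes the threshold above the mean gradient. Clip21 (Khirirat et al., 2023) and its stochastic extension (Islamov et al., 2025) use a different mechanism that stores one shift per client.

Our proofs combine the virtual iterate with an energy whose kinetic term is not quadratic, as in Maddison et al. (2018) and Chen et al. (2024). The lower bounds use drift arguments and the Poisson-equation method of stochastic approximation (Benveniste et al., 1990). Integrator windup is a classical problem in control (Åström and Rundqwist, 1989), and Wu et al. (2018) use a decaying accumulator for quantized SGD. What is new here is the exact thresholds and the constructions that attain them.

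## 3 The critical threshold of clipped error feedback

### 3.1 Energy analysis

Consider the energy $(1+\mu)f(x)+\eta C_2\|e\|$. While the feedback is saturated, its linearized mean change in one step is $\eta$ times

$$\mathcal E(p,h,u)=-(1+\mu)\langle p,h+u\rangle+\langle u,p-h-u\rangle.$$

**Lemma 3.1.** For all vectors $p,h,u$, with $b=\mu p-h$,

$$\mathcal E(p,h,u)=\frac{1+\mu}{4\mu}\|b\|^2-\frac{\|u\|^2}{1+\mu}-\mu(1+\mu)\left\|p-\frac b{2\mu}+\frac u{1+\mu}\right\|^2.\tag{4}$$

*Proof.* Both sides expand to $-\mu(1+\mu)\|p\|^2+(1+\mu)\langle p,b\rangle-2\mu\langle p,u\rangle+\langle b,u\rangle-\|u\|^2$. ∎

When $\|u\|=C_2$, Lemma 2.3 gives

$$\mathcal E\le\frac{C_\star^2-C_2^2}{1+\mu}.\tag{5}$$

Two tasks remain. For convergence, we need a Lyapunov function that also works near $e=0$ and tolerates noise. For failure, we need a lower-bounded objective whose trajectory nearly attains equality in (5) forever.

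### 3.2 Theoretical analysis

**Theorem 3.2 (Convergence).** Under Assumptions 2.1 and 2.2, suppose that

$$\gamma=\max\left\{\frac{C_2^2-C_\star^2}{1+\mu},\ \ C_2^2-C_1C_2-\frac{\nu C_1}2\right\}>0.$$

For every $\eta\le1/L$ and every batch size, DiceSGD satisfies

$$\frac1T\sum_{t<T}\mathbb E\min\left\{\|\nabla f(x^t)\|^2,\frac\gamma2\right\}\le\frac{2\Delta}{\eta T}+\eta L\left(\frac{300R^4}\gamma+d\sigma_1^2\right).$$

The average of $\mathbb E\|\nabla f(x^t)\|^2$ is at most $2R^2/\gamma$ times the right-hand side. It is therefore $O(T^{-1/2})$ for $\eta=\Theta(T^{-1/2})$.

Thus either $C_2>C_\star$ or $C_2>C_1+\sqrt{\nu C_1/2}$ is sufficient. The next theorem shows that the first condition is sharp. Since one may take $\nu=R$, it also shows that the order $\sqrt{\nu C_1}$ in the second cannot be improved.

**Theorem 3.3 (Failure).** Let $0<C_2<C_\star$. There are smooth losses on $\mathbb R$ satisfying Assumptions 2.1 and 2.2, a point $x^0$, and $c>0$ such that, with high probability,

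$$\frac1T\sum_{t<T}|f'(x^t)|^2\ge c\qquad\text{for all }T\ge1.$$

If $C_2\ge\beta$, the losses can be taken periodic, and there is a constant $\tau_0$ such that, on the same event, $\liminf_t|e^t|/t>0$ and

$$\frac1T\sum_{t<T}|f'(x^t)|^2\ge\left(\frac{(1-\sqrt\mu)(R-C_1)}4\right)^2\qquad\text{for all }T\ge\tau_0/\eta.\tag{6}$$

The transition is abrupt. For large $R/C_1$, the root-mean-square gradient is at least about $R/4$ just below the threshold, whereas it tends to zero just above it.

**Proof sketch of Theorems 3.2 and 3.3:**

1. For convergence, split $e$ into a bounded part and an excess. The bounded part enters a virtual iterate, and the excess enters the energy. Inequality (5) survives this interpolation because it can be applied separately along and across the direction of $e$.
2. For failure, note that equality holds in (5) for two scalar distributions of gradients. One is supported on $\{R,-C_1\}$ and has positive mean. The other is supported on $\{-R,C_1\}$ and has negative mean.
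3. Alternate these distributions in space to obtain a periodic sawtooth. The iterate climbs quickly and descends slowly. Below $C_\star$, the accumulator gains more on each descent than it loses on the next climb, so the iterate never stops.

**Corollary 3.4.**

1. No fixed pair $C_1,C_2>0$ makes DiceSGD converge on all smooth, lower-bounded problems with Lipschitz losses.
2. For $C_2=C_1$, the critical ratio $R/C_1$ is the root $\rho=7.878\ldots$ of $(\rho-1)^2(\rho+3)^2=8(\rho+1)^3$ in $(1,\infty)$.
3. Theorem 3.6 of Zhang et al. is false: its weighted average need not tend to zero.
4. If $\sigma_1>0$ is fixed, the expected average in Theorem 3.3 is bounded away from zero uniformly over all $\eta>0$, $B$ and $T$.

**Convex losses.** The scale $\sqrt{C_1R}$ does not come from non-convexity.

**Theorem 3.5 (Divergence on Convex Losses).** Let $C_1\le C_2\le\sqrt{C_1R}/80$. There are 53 smooth, convex, $R$-Lipschitz losses on $\mathbb R^2$ with coercive average, and a point $x^0$, such that the following holds with high probability. The iterates are unbounded, and for every $T\ge576/(\eta C_1)$, at least half of the first $T$ iterates satisfy $\|\nabla f(x^t)\|\ge R/53$.

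**An optimal feedback rule.** The gap between $\beta$ and $C_\star$ is caused by the unlimited memory of the accumulator. Replace the last line of (2) by

$$e^{t+1}=(1-\theta)e^t+\hat g^t-\hat h^t-u^t.\tag{7}$$

**Theorem 3.6 (Leaky Feedback).** Under Assumptions 2.1 and 2.2, let $\beta\le C_2\le R$ and $L\eta/\sqrt\mu\le\theta\le1$. With update (7),

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac1\mu\left(\frac{2\Delta}{\eta T}+26\theta R^2+\eta Ld\sigma_1^2\right).$$

Taking $\theta=L\eta/\sqrt\mu$ and $\eta=\Theta(T^{-1/2})$ gives the rate $O(T^{-1/2})$. The choice $C_2=C_1$, $\eta=T^{-1/2}$, $\theta=\eta\log T$ uses no problem parameter and gives $O(\log T/\sqrt T)$ for all sufficiently large $T$. Table 1 compares the conditions.

*Table 1: Conditions for a vanishing clipping bias.*

| Algorithm | Condition | Status |
|---|---|---|
| DPSGD-GC | $C_1\ge R$ | Necessary, by Proposition 2.4 |
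| DiceSGD (Zhang et al.) | $C_2\ge3C_1+\sigma/B$ | Not sufficient |
| DiceSGD (Li et al.) | Bounded $\mathbb E\lVert e^t\rVert^2$ | Can fail when $\beta\le C_2<C_\star$ |
| **DiceSGD (this paper)** | $C_2>C_\star$ | Sufficient; fails below $C_\star$ |
| **Leaky feedback (this paper)** | $C_2\ge\beta$ | Sufficient; every rule fails below $\beta$ |

## 4 Numerical values

Table 2 evaluates (1). The two thresholds are close under mild clipping and separate without bound under aggressive clipping.

*Table 2: Critical feedback thresholds, in units of $C_1$.*

| $R/C_1$ | 2 | 5 | 10 | 200 | $10^4$ |
|---|---|---|---|---|---|
| DiceSGD, $C_\star/C_1$ | 0.34 | 0.77 | 1.13 | 5.01 | 35.36 |
| Leaky feedback, $\beta/C_1$ | 0.33 | 0.67 | 0.82 | 0.99 | 1.00 |

## 5 Conclusion

DiceSGD reduces the threshold needed to remove the clipping bias from $R$ to about $\sqrt{C_1R/8}$, and no further. A leak removes the remaining need to know $R$ when choosing the thresholds. Our lower bounds concern constant stepsizes and gradients averaged along the trajectory, as in the original theorem. We leave open the boundary case $C_2=C_\star$, the exact constant for convex losses, and the noise needed to make (7) private.

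## Appendix A Proof of results in Section 3

Auxiliary notation is local to each subsection. In the lower bounds, constants in $O(\cdot)$ may depend on the instance and on $\bar\sigma$. They do not depend on $\eta$, $t$, $B$, or the number of replications.

**Lemma A.1.**

(a) Let $M_t$ be a real martingale with $M_0=0$ and $\mathbb E(M_{t+1}-M_t)^2\le K$. For $a,n>0$,

$$\Pr\bigl[\exists t:\ |M_t|\ge a\max\{t,n\}\bigr]\le\frac{4K}{a^2n}.$$

(b) Let $X_t$ be adapted, with $\mathbb E(X_{t+1}-X_t)^2\le K\eta^2$. Suppose that $\mathbb E_t[X_{t+1}-X_t]\ge c\eta>0$ whenever $X_t\ge X_0-1$. With probability at least $1-8K\eta/c$, we have $X_t\ge X_0-1+c\eta t/2$ for all $t$.

*Proof.* For (a), Doob's inequality bounds the probability that $\max_{t\le2^{j+1}n}|M_t|\ge a2^jn$ by $2^{1-j}K/(a^2n)$. Sum over $j\ge0$.

For (b), apply (a) to the martingale part of $X_t/\eta$, with $a=c/2$ and $n=2/(c\eta)$. On the resulting event, the martingale part of $X_t$ is at least $-1-c\eta t/2$. The claim follows by induction on $t$. ∎

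### A.1 Proof of Theorem 3.2

**Step I: Dissipation.** For a unit vector $n$, decompose vectors as $v=v_\parallel n+v_\perp$. We claim that there is $\lambda\in[1,2]$ such that, for all $x$, $n$ and $\kappa\in[0,1]$,

$$Q_\kappa:=-\lambda p_\parallel(h_\parallel+C_2)+C_2(p_\parallel-h_\parallel-C_2)-\lambda\kappa\langle p_\perp,h_\perp\rangle\le-\gamma.\tag{8}$$

If the first term attains the maximum defining $\gamma$, take $\lambda=1+\mu$. Apply (4) to the parallel components, and use

$$-\langle p_\perp,h_\perp\rangle=-\mu\|p_\perp\|^2+\langle p_\perp,b_\perp\rangle\le\frac{\|b_\perp\|^2}{4\mu}.$$

This gives $Q_\kappa\le\frac{1+\mu}{4\mu}\|b\|^2-\frac{C_2^2}{1+\mu}\le-\gamma$.

Otherwise take $\lambda=1$, so that

$$Q_\kappa=-(1-\kappa)p_\parallel h_\parallel-\kappa\langle p,h\rangle-C_2h_\parallel-C_2^2.$$

Let $v$ be a unit vector with $q=\langle p,v\rangle>0$. By Cantelli's inequality, at most a fraction $\nu^2/(\nu^2+q^2)$ of the records have $\langle g_i,v\rangle<0$. Hence

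$$-q\langle h,v\rangle\le\frac{qC_1\nu^2}{\nu^2+q^2}\le\frac{\nu C_1}2.$$

Apply this with $v=\pm n$ and $v=p/\|p\|$; the case $q=0$ is trivial. Together with $|h_\parallel|\le C_1$, this proves (8).

**Step II: The Lyapunov function.** Put $\varepsilon=\sqrt{L\eta}$ and $K=R/\varepsilon$. For $r\ge0$, define

$$\omega(r)=\min\{1,(r-R)_+/K\},\qquad a(r)=\omega(r)^2,\qquad\Lambda(r)=\int_0^ra.$$

For $e=rn$ with $\|n\|=1$, let $m(e)=\Lambda(r)n$, and set

$$y=x-\eta\bigl(e-m(e)\bigr),\qquad V=\lambda\bigl(f(y)-\inf f\bigr)+\eta C_2\Lambda(\|e\|).$$

Then $V\ge0$ and $V^0\le2\Delta$. Since $0\le r-\Lambda(r)\le R+K\omega(r)$,

$$\|\nabla f(y)-p\|\le R\varepsilon(\omega+\varepsilon).\tag{9}$$

The Jacobian of $m$ is

$$J=a\,nn^\top+\bar a\,(I-nn^\top),\qquad \bar a=\Lambda(r)/r\in[0,a].$$

Almost everywhere, $0\le a'\le2\omega/K$ and $0\le\bar a'=(a-\bar a)/r\le a/r\le\omega/K$. Thus $J$ has local Lipschitz constant at most $3\omega/K$ in operator norm. Likewise, the gradient $an$ of $\Lambda(\|e\|)$ has local Lipschitz constant at most $2\omega/K$.

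**Step III: One iteration.** Evaluate all quantities at time $t$. The increment $\delta=e^{t+1}-e^t$ has norm at most $2R$ and conditional mean $\bar\delta=p-h-u$. Along this increment, $\omega$ increases by at most $2\varepsilon$. Taylor's formula gives

$$
\begin{aligned}
\|m(e+\delta)-m(e)-J\delta\|&\le6R\varepsilon(\omega+2\varepsilon),\\
\bigl|\Lambda(\|e+\delta\|)-\Lambda(r)-a\langle n,\delta\rangle\bigr|&\le4R\varepsilon(\omega+2\varepsilon).
\end{aligned}\tag{10}
$$

Moreover,

$$y^{t+1}-y^t=\eta\bigl(-\hat g^t+m(e+\delta)-m(e)-w^t\bigr).$$

Since $m$ is 1-Lipschitz, this increment has second moment at most $\eta^2(9R^2+d\sigma_1^2)$. Combine smoothness with (9), (10), $\|\nabla f(y)\|\le R$ and $\|-p+J\bar\delta\|\le3R$. Using $\lambda\le2$ and $C_2\le R$, we obtain

$$\frac{\mathbb E_tV^{t+1}-V^t}\eta\le D+22R^2\varepsilon\omega+\varepsilon^2(47R^2+d\sigma_1^2),$$

where $D=\lambda\langle p,-p+J\bar\delta\rangle+C_2a\langle n,\bar\delta\rangle$.

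If $a=0$, then $D=-\lambda\|p\|^2$. If $a>0$, then $r>R\ge C_2$, so $u=C_2n$ and

$$D=-\lambda(1-a)p_\parallel^2-\lambda(1-\bar a)\|p_\perp\|^2+aQ_{\bar a/a}.$$

In both cases, $D\le-(1-a)\|p\|^2-a\gamma$. Finally, $22R^2\varepsilon\omega\le a\gamma/2+242R^4\varepsilon^2/\gamma$ and $\gamma\le R^2$. Therefore

$$\mathbb E_tV^{t+1}-V^t\le-\eta\min\{\|p\|^2,\gamma/2\}+\eta^2L\left(\frac{300R^4}\gamma+d\sigma_1^2\right).$$

Summing proves the first assertion. The second follows from $\|p\|\le R$. ∎

### A.2 Proof of Theorem 3.3

Proposition 2.4 covers $C_2<\beta$, so assume $\beta\le C_2<C_\star$. Define

$$s=C_2-h,\qquad q=h-p-C_2.$$

While $u=-C_2$, the mean increments of $x$ and $-e$ are $\eta s$ and $q$, respectively.

**Step I: Two extremal distributions.** Let $k=C_2/(1+\mu)$, so that $\beta/2<k<\beta/(2\sqrt\mu)$. Put

$$p_\pm=k\pm\frac\beta{2\mu},\qquad g_0=\frac\beta{2\mu}-\frac\beta{2\sqrt\mu}=\frac{(1-\sqrt\mu)(R-C_1)}4.$$

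Then $g_0<p_+<R$ and $-R<p_-<-g_0$. Choose a distribution on $\{R,-C_1\}$ with mean $p_+$, and one on $\{-R,C_1\}$ with mean $p_-$.

These distributions have $b_\pm=\pm\beta$, so $s_\pm=k\pm\beta/2>0$. With $u=-C_2$, the last square in (4) vanishes for both. Since $\mathcal E(p,h,-C_2)=(1+\mu)ps+C_2q$,

$$(1+\mu)p_\pm s_\pm+C_2q_\pm=\frac{C_\star^2-C_2^2}{1+\mu}>0.\tag{11}$$

Perturb the probabilities to rationals with a common denominator $N_0$. By continuity, we can keep $\pm p_\pm>g_0$, $s_\pm>0$, and the positivity of the left side of (11). Each distribution is now an assignment of gradients to $N_0$ records.

Set $\ell_\pm=1/|p_\pm|$. Multiplying (11) by $\ell_\pm/s_\pm$ and adding gives

$$\ell_+p_++\ell_-p_-=0,\qquad\frac{\ell_+q_+}{s_+}+\frac{\ell_-q_-}{s_-}>0.\tag{12}$$

**Step II: A smooth periodic problem.** Use the two assignments on alternating intervals of lengths $\ell_+$ and $\ell_-$. Between consecutive intervals, insert a transition of length $\zeta$ with three linear stages:

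1. Shrink each gradient to its clipped value.
2. Interpolate to the clipped values of the next assignment.
3. Expand to that assignment.

The resulting functions $g_i$ are Lipschitz and bounded by $R$. Throughout a transition, $h$ stays between $h_+$ and $h_-$. Hence $s\ge\min\{s_+,s_-\}>0$ everywhere.

Adjust $\ell_+$ by $O(\zeta)$ so that $p$ has integral zero over one period. Let the losses be antiderivatives of the $g_i$. Then $f$ is periodic. If the last transition in each period also shifts the record labels cyclically, every $g_i$ has integral zero over $N_0$ periods. Every individual loss is then periodic as well.

For a Lipschitz function $\phi$ with the period of $p$, define

$$\bar\phi=\frac{\int\phi/s}{\int1/s},\qquad Z_\phi(x)=\int_0^x\frac{\phi-\bar\phi}s,$$

where the first two integrals are over one period. The function $Z_\phi$ is periodic and has a Lipschitz derivative. By (12), we can fix $\zeta$ so small that

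$$\bar q>0,\qquad\overline{p^2}>g_0^2.$$

Let $x^0$ minimize $Z_q$. In particular, $Z_q'(x^0)=0$.

**Step III: Averaging.** The conditional mean of $x^{t+1}-x^t$ is $\eta(s(x^t)-u^t-C_2)$, and its second moment is $O(\eta^2)$. Apply Taylor's formula to $Z_\phi$, use $sZ_\phi'=\phi-\bar\phi$, and sum:

$$\sum_{j<t}\phi(x^j)=t\bar\phi+\frac{Z_\phi(x^t)-Z_\phi(x^0)}\eta+\sum_{j<t}Z_\phi'(x^j)(u^j+C_2)+M_t^\phi+O(\eta t).\tag{13}$$

Here $M_t^\phi$ is the negative of the martingale part of $Z_\phi(x^t)/\eta$, and the bound on the last term is deterministic. Since $u^j\ge-C_2$, we also have

$$-e^t\ge\sum_{j<t}q(x^j)+M_t',\tag{14}$$

where $M'$ collects the centered increments of $\hat h^j-\hat g^j$. The increments of these martingales have second moments $O(1)$.

**Step IV: The feedback stays saturated.** Fix a failure probability $\alpha>0$, and put $a=\min\{\bar q/8,(\overline{p^2}-g_0^2)/2\}$. By Lemma A.1(a), there is an integer $n\ge2C_2/\bar q$, independent of $\eta$, such that with probability at least $1-\alpha/2$,

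$$|M_t^q|,\ |M_t^{p^2}|,\ |M_t'|\le at\qquad\text{for all }t\ge n.$$

Next, $\mathbb E\max_{j<n}|x^j-x^0|=O(n\eta)$ and $Z_q'(x^0)=0$. For small $\eta$, therefore, with probability at least $1-\alpha/2$,

$$(2C_2+\max s)\max_{j<n}|Z_q'(x^j)|\le\bar q/8.\tag{15}$$

Work on both events. Take $\eta$ small enough that the last term of (13), for $\phi=q$, has magnitude at most $\bar qt/8$.

We show by induction that $u^t=-C_2$ for every $t\ge n$. Suppose this holds for $n\le j<t$. In (13) with $\phi=q$, the boundary term is nonnegative by the choice of $x^0$. Only indices $j<n$ contribute to the sum on the right, and by (15) their total is at least $-\bar qn/8$. Thus (13) and (14) give

$$\sum_{j<t}q(x^j)\ge\frac58\bar qt,\qquad-e^t\ge\frac12\bar qt\ge C_2.\tag{16}$$

This closes the induction and proves linear growth of the accumulator.

**Step V: The gradients stay large.** Since $C_2\ge\beta$,

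$$q=-(1-\mu)p-b-C_2\le|p|.$$

For $j<n$, (15) gives $q(x^j)\ge7\bar q/8$. Together with (16), this shows that every initial average of $|p(x^j)|$ is at least $\bar q/2$. The first assertion follows with $c=\bar q^2/4$.

Finally, (13) with $\phi=p^2$ gives, for $T\ge n$,

$$\frac1T\sum_{t<T}p(x^t)^2\ge\overline{p^2}-a-O\left(\frac1{\eta T}+\frac nT+\eta\right).$$

Choosing $\tau_0$ large and then $\eta$ small proves (6). ∎

### A.3 Proof of Corollary 3.4

Part 1 holds because $C_\star\to\infty$ as $R\to\infty$. For part 2, put $k=R/C_1+1$. Then $(C_\star/C_1)^2=(k^2-4)^2/(8k^3)$, which is strictly increasing for $k>2$.

For part 3, take $C_1=1$, $C_2=4$ and $R=200$, so that $C_\star>5$. Replicate the dataset of Theorem 3.3 until $N\ge10^6$ is divisible by 5, and let $B=N/5$. The assumptions of Zhang et al. hold with $\sigma=R\sqrt N$. Moreover, $\sigma/B\le1$, so $C_2\ge3C_1+\sigma/B$. Their stepsize is positive and tends to zero with $T$.

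Since $|e^j|\le Rj$, the weights (3) satisfy

$$1\ge A_t\ge1-\exp\bigl(-C_2/(4R)\bigr)\qquad\text{for }t<T/2,\ T\ge4.$$

Apply Theorem 3.3 to the first $\lceil T/2\rceil$ iterates. With probability tending to one, the weighted average stays above a positive constant.

For part 4, Theorem 3.3 covers all $\eta$ below some $\eta_0>0$. For $\eta\ge\eta_0$, each new iterate, given the past and the minibatch, is Gaussian with standard deviation at least $\eta_0\sigma_1$. In our examples, $|f'|$ is bounded below either on a periodic family of intervals or outside $[-1,1]$. Such a set has probability bounded away from zero under all these Gaussians. Finally, $f'(x^0)\ne0$. ∎

### A.4 Proof of Theorem 3.5

By rescaling, assume $C_1=1$. Subscripts 1 and 2 on vectors denote coordinates. Let $\psi_c$ be the convex Huber function with $\psi_c(0)=0$ and $\nabla\psi_c=\operatorname{clip}(\cdot,c)$. Put

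$$\Gamma=R/53,\qquad c_0=\Gamma/53-2C_2^2.$$

Since $R\ge6400C_2^2$, we have $c_0>0$ and $\Gamma>120C_2^2$.

**Step I: The dataset.** Let $P(0)=0$ and $P'(r)=\min\{1,r_+\}$. One record has loss $R\psi_1(x_1)$. For each $s\in\{-1,1\}^2$, thirteen records have loss

$$s_1x_1+P(s_1x_1/5+s_2x_2/2).$$

All losses are smooth, convex and $R$-Lipschitz. The linear terms cancel in the average, which is coercive. The sum of the last 52 losses is convex and even in $x_1$. Hence $|p_1|\ge\Gamma$ whenever $|x_1|\ge1$.

Write $y_s=P'(s_1x_1/5+s_2x_2/2)\in[0,1]$. Up to the signs $s_1,s_2$, the corresponding gradient is $v(y_s)$, where

$$v(y)=(1+y/5,\ y/2),\qquad1\le\|v\|\le1.3,\qquad12/13\le v_1/\|v\|\le1.$$

It follows that

$$|h_1|\le3/53,\qquad\bigl\|p-h-(\Gamma\psi_1'(x_1),0)\bigr\|\le1.\tag{17}$$

Define $D=\sum_{s_1=\pm1}|y_{s_1,1}-y_{s_1,-1}|$, so that $D\le2|x_2|$. We claim that

$$\operatorname{sgn}(x_1)h_1\le-1/53+D\qquad\text{if }|x_1|\ge5.\tag{18}$$

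By symmetry, take $x_1\ge5$ and $x_2\ge0$. Then $y_{1,1}=1$ and $y_{-1,-1}=0$. If also $y_{1,-1}=1$ and $y_{-1,1}=0$, then $h_1=(1+24-26)/53=-1/53$. In general, the total deviation from these two values is exactly $D$. The map $y\mapsto\operatorname{clip}(v(y),1)$ is 1-Lipschitz, which proves (18).

For the second coordinate,

$$\frac{d}{dy}\frac{v_2}{\|v\|}=\frac{v_1}{2\|v\|^3}\in[0.27,0.5].$$

Thus $v_2-v_2/\|v\|$ has derivative in $[0,0.23]$. Summing over the records gives

$$\operatorname{sgn}(x_2)h_2\ge\tfrac{13}{53}(0.27)D,\qquad|p_2-h_2|\le\tfrac{13}{53}(0.23)D.\tag{19}$$

**Step II: An increasing energy.** Put $z=\eta e$. For a function $F$ of the state, call $\mathcal DF=(\mathbb E_tF^{t+1}-F^t)/\eta$ its drift. If $F(x,z)$ has a Lipschitz gradient and does not depend on $\eta$, then

$$\mathcal DF=-\langle\nabla_xF,h+u\rangle+\langle\nabla_zF,p-h-u\rangle+O(\eta).\tag{20}$$

Let $H=\Gamma\psi_1(x_1)+\eta\psi_{C_2}(e)$. Convexity, (17) and $C_2\ge1$ give

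$$\mathcal DH\ge-\Gamma\psi_1'(x_1)(h_1+u_1)+\langle u,p-h-u\rangle\ge-\Gamma\psi_1'(x_1)h_1-2C_2^2.$$

By (18), $\mathcal DH\ge c_0-\Gamma D$ when $|x_1|\ge5$.

To compensate for $D$, set $\varepsilon=c_0/(880\Gamma C_2)$, $\varphi=\psi_\varepsilon/\varepsilon$, and $S=\varphi(x_2)+\varphi(z_2)$. By (20),

$$-\mathcal DS\ge\bigl[\varphi'(x_2)h_2-|p_2-h_2|\bigr]+u_2\bigl[\varphi'(x_2)+\varphi'(z_2)\bigr]-O(\eta).$$

The first bracket is at least $D/110-\varepsilon$. This follows directly from (19) if $|x_2|\ge\varepsilon$, and from (19) and $D\le2\varepsilon$ otherwise.

The second term is nonnegative if $|z_2|\ge\varepsilon$, because $u_2$ has the sign of $z_2$. Otherwise it is at least $-|u_2|$, and $|u_2|\le C_2\varepsilon$ if also $|z_1|\ge1$.

Consequently, there is a constant $K$ such that, at every state,

$$\mathcal D(H-110\Gamma S)\ge\tfrac34c_0-KI-O(\eta),\qquad I=\mathbf1_{\{|x_1|<5\}}+\mathbf1_{\{|z_1|<1\}}.\tag{21}$$

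**Step III: Crossing the two exceptional strips.** Fix an odd $C^2$ function $\tau$ with $0\le\tau'\le1$, with $\tau'=1$ on $[-5,5]$, and with $\tau'=0$ outside $[-6,6]$. For a constant $\ell\ge C_2$, define

$$\Theta=\tau(x_1/\ell)\tau(z_1)-\tau(x_1)\tau(z_1/\ell),\qquad W=H-110\Gamma S+2K\Theta.$$

Then $|\Theta|\le72$. Since $110\Gamma\ge2C_2$,

$$W\le\Gamma|x_1|+C_2(|z_1|-|z_2|)+O(1).\tag{22}$$

For a sufficiently large constant $W_0$ and all $\eta\le1$, the following statements therefore hold on $\{W\ge W_0\}$.

- If $|z_1|\le6$, then $|x_1|\ge\ell$. By (17), $\operatorname{sgn}(x_1)(p_1-h_1-u_1)\ge\Gamma-1-C_2\ge1$.
- If $|x_1|\le6$, then $|z_1|\ge\ell+|z_2|$. The feedback is saturated, and $\operatorname{sgn}(z_1)(h_1+u_1)\ge1/\sqrt2-3/53\ge1/2$.

Apply (20) to $\Theta$. Differentiating the factors containing $\ell$ contributes $O(1/\ell)$. The two statements above bound the remaining terms, so

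$$\mathcal D\Theta\ge I/2-O(1/\ell+\eta)\qquad\text{on }\{W\ge W_0\}.\tag{23}$$

Fix $\ell$ large and let $\eta$ be small. Then (21) and (23) give

$$\mathcal DW\ge c_0/2,\qquad\mathcal D\Theta\ge I/2-1/16\qquad\text{on }\{W\ge W_0\}.$$

**Step IV: Escape.** Choose $x^0=(X,0)$ with $X$ so large that the initial value of $W$ is at least $W_0+1$. The function $W$ is Lipschitz in $(x,z)$, uniformly in $\eta$. By Lemma A.1(b), with probability $1-O(\eta)$ it stays above $W_0$ and tends to infinity.

By Lemma A.1(a), with probability $1-O(\eta)$ the martingale part of $\Theta^T/\eta$ has magnitude at most $T/16$ for all $T\ge1/\eta$. Since $\Theta^0=0$, on both events

$$\frac12\sum_{t<T}I^t\le\frac{72}\eta+\frac T8.$$

For $T\ge576/\eta$, at most half of the iterates thus have $|x_1^t|<5$. All the others satisfy $\|p(x^t)\|\ge\Gamma$.

Finally, suppose that the iterates are bounded on this event. Then (22) forces $|z_1^t|-|z_2^t|\to\infty$. The increments of $z$ are bounded, so the sign of $z_1^t$ is eventually constant. The drift of $x_1^t$ then has constant sign and magnitude at least $1/2$. Its martingale part is $o(t)$ almost surely, by Lemma A.1(a). This contradicts boundedness. ∎

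### A.5 Proof of Theorem 3.6

Put $m=\theta e$ and $y=x-\eta e$, and define

$$V=f(y)-\inf f+\frac{\eta\theta}2\|e\|^2.$$

Induction in (7) gives $\|m\|\le2R$, and hence $\|e^{t+1}-e^t\|\le4R$. Also,

$$y^{t+1}-y^t=-\eta(\hat g^t-m+w^t),\qquad\|\nabla f(y)-p\|\le\frac{L\eta}\theta\|m\|\le\sqrt\mu\|m\|.$$

Use smoothness, expand $\|e^{t+1}\|^2$, and substitute $p-h=(1-\mu)p+b$:

$$
\begin{aligned}
\frac{\mathbb E_tV^{t+1}-V^t}\eta\le{}&-\|p\|^2+(2-\mu)\langle p,m\rangle-\|m\|^2+\sqrt\mu\|m\|\|p-m\|\\
&+\theta\langle e,b-u\rangle+8\theta R^2+\frac{L\eta}2(9R^2+d\sigma_1^2).
\end{aligned}
$$

The first three terms equal

$$-(1-\mu/2)\|p-m\|^2-\frac\mu2\|m\|^2-\frac\mu2\|p\|^2.$$

Since $\sqrt\mu\|m\|\|p-m\|\le\frac\mu2\|m\|^2+\frac12\|p-m\|^2$, the first line is at most $-\mu\|p\|^2/2$. Because $C_2\ge\beta$,

$$\langle e,b-u\rangle\le\|e\|\bigl(\beta-\min\{\|e\|,C_2\}\bigr)\le\beta^2/4.$$

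Using $L\eta\le\theta$ and $\beta\le R$, we conclude that

$$\mathbb E_tV^{t+1}-V^t\le-\frac{\eta\mu}2\|p\|^2+13\eta\theta R^2+\frac{L\eta^2}2d\sigma_1^2.$$

Sum over $t$, with $V^0=\Delta$ and $V^T\ge0$. ∎

## Appendix B Proof of results in Section 2

**Proof of Lemma 2.3.** If $\|g\|=r\le R$, then

$$\|\mu g-\operatorname{clip}(g,C_1)\|=|\mu r-\min\{r,C_1\}|.$$

The expression inside the absolute value is piecewise linear in $r$. Its values at $0$, $C_1$ and $R$ are $0$, $-\beta$ and $\beta$. Averaging over the records proves the lemma. ∎

**Proof of Proposition 2.4.** Choose a rational $\vartheta\in(0,1)$ such that

$$0<c:=\vartheta R-(1-\vartheta)C_1<(\beta-C_2)/\mu.$$

Give a fraction $\vartheta$ of the records the gradient $R\operatorname{clip}(x,1)$, and give the others the gradient $-C_1$. The losses are smooth, convex and $R$-Lipschitz. Their average is coercive, and $|f'|\ge c$ outside $[-1,1]$.

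For $x\ge1$, we have $p=c$ and $h=\mu c-\beta$. Whatever the feedback, the mean increment of $x$ there is at least $\eta(\beta-\mu c-C_2)>0$. Start at $x^0=2$. By Lemma A.1(b), all iterates remain in $[1,\infty)$ with probability $1-O(\eta)$. ∎
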